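\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\B}{\mathbf B}
\newcommand{\dd}{\mathbf d}
\DeclareMathOperator{\sur}{sur}

\begin{document}

\title{Mappings That Preserve Subtransversality of Closed Sets\\ in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask for which mappings $f$ a collection of closed sets is subtransversal at $f(\bar x)$ exactly when its inverse image is subtransversal at $\bar x$. The sufficient condition used in convex-composite optimization is the surjectivity of $\nabla f(\bar x)$. We consider smooth mappings between Banach spaces which have a nonzero derivative of some order at $\bar x$ and a target of dimension at least two. We prove that such a mapping preserves subtransversality if and only if the condition number of $\nabla f(x)$ stays bounded near $\bar x$, the derivative being allowed to vanish. The proof rests on a covering theorem of Lyusternik--Graves type at critical points. It gives the distance to the inverse image of an arbitrary set up to a factor that does not depend on the spaces. Without any smoothness, we show that a homeomorphism of $\R^n$, $n\geq2$, preserves subtransversality at a single point if and only if it is quasiconformal around that point. As applications, we obtain a criterion via strong CHIP and property (G), and error bounds with the exact H\"older exponent, for degenerate convex-composite systems.
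\end{abstract}

\section{Introduction and preliminary material}

\subsection{Definitions and notations}

Throughout, $\X$ and $\Y$ are real Banach spaces with duals $\X^*$ and $\Y^*$. We write $\B(x,r)$ and $\B[x,r]$ for open and closed balls, $\B_\X$ for the closed unit ball, and $\dd(x,A)$ for the distance from $x$ to $A$, with $\dd(x,\emptyset)=+\infty$. The \emph{surjection modulus} of a bounded linear operator $T:\X\to\Y$ is
\[
\sur T:=\inf_{\|y^*\|=1}\|T^*y^*\|=\sup\{r\geq0: r\B_\Y\subseteq T(\B_\X)\}.
\]
It depends continuously on $T$ and is positive exactly when $T$ is onto. The quotient $\|T\|/\sur T$ is the \emph{condition number} of $T$. The $j$-th Fr\'echet derivative of a mapping $f$ is denoted by $\nabla^jf$.

We write $\hat N(A,x)$ and $N(A,x)$ for the Fr\'echet and limiting normal cones \cite{Mo}. Closed sets $A_1,\dots,A_m$ have the \emph{strong Fr\'echet CHIP} at a common point $x$ if $\hat N(\bigcap_iA_i,x)\subseteq\sum_i\hat N(A_i,x)$. Replacing $\hat N$ by $N$ gives the \emph{strong limiting CHIP}. For convex sets the two notions agree and are called the \emph{strong CHIP}. Cones $N_1,\dots,N_m\subseteq\X^*$ have \emph{property (G)} with constant $\tau$ if $(\sum_iN_i)\cap\B_{\X^*}\subseteq\tau\sum_i(N_i\cap\B_{\X^*})$.

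\subsection{A brief survey on subtransversality, bounded distortion and covering at critical points}

\noindent\textbf{Subtransversality}
\smallskip

Closed sets $A_1,\dots,A_m$ are \emph{subtransversal} at a common point $\bar x$ if, for some $\tau\geq1$,
\begin{equation}\label{sub}
\dd\Big(x,\bigcap_{i=1}^mA_i\Big)\leq\tau\max_{1\leq i\leq m}\dd(x,A_i)\quad\text{for all $x$ close to $\bar x$.}
\end{equation}
The infimum of these $\tau\geq1$ is the \emph{modulus} $\tau(A_1,\dots,A_m;\bar x)\in[1,+\infty]$. The property underlies both normal cone calculus and the linear convergence of projection methods (see \cite{BB,Io,KLT}). For convex sets it has the following dual description (cf.\ \cite{BDL,NY} and \cite[Theorem A]{WTY}).

\medskip
\noindent\textbf{Theorem A.} \emph{Closed convex sets $C_1,\dots,C_m$ in a Banach space are subtransversal at $\bar y\in C:=\bigcap_iC_i$ if and only if there is $\tau>0$ such that, at every $y\in C$ close to $\bar y$, they have the strong CHIP and the cones $N(C_i,y)$ have property (G) with constant $\tau$.}
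\medskip

Wei, Th\'era and Yao \cite[Theorem 3.4]{WTY} carried this description over to convex-composite sets $f^{-1}(C_i)$. Their proof passes through a transfer principle of Zheng, Wei and Yao \cite[Corollary 4.2]{ZWY}, in the following form.

\medskip
\noindent\textbf{Theorem B.} \emph{Let $f$ be a continuously differentiable mapping between Asplund spaces such that $\nabla f(\bar x)$ is surjective, and let $C_1,\dots,C_m$ be closed convex sets containing $f(\bar x)$. Then the sets $f^{-1}(C_i)$ are subtransversal at $\bar x$ if and only if the sets $C_i$ are subtransversal at $f(\bar x)$.}
\medskip

Surjectivity makes $\dd(x,f^{-1}(C))$ comparable to $\dd(f(x),C)$. This is more than \eqref{sub} requires, since \eqref{sub} involves only ratios of distances measured from one point. We are thus led to the following question.
\begin{quote}
\emph{Exactly which mappings preserve subtransversality under inverse images?}
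\end{quote}
The answer involves two other circles of ideas.

\medskip
\noindent\textbf{Bounded distortion}
\smallskip

The condition that will replace surjectivity is
\begin{equation}\label{bd}
\|\nabla f(x)\|\leq K\sur\nabla f(x).
\end{equation}
For mappings of $\R^n$ with nonnegative Jacobian, this is the defining inequality of quasiregular mappings, which are open or constant by Reshetnyak's theorem (see \cite{Ri}). For Euclidean spaces and $K=1$, it defines the semiconformal mappings of Fuglede \cite{Fu}. Massey \cite{Ma} studied \eqref{bd} for real analytic mappings between Euclidean spaces under the name of positive \L-weight. He deduced a \L ojasiewicz inequality, with an unspecified exponent, and the existence of Milnor fibrations. Related metric notions are Lipschitz quotients \cite{BJLPS} and Pansu's quasiconformal submersions \cite{Pa}, which by definition send balls onto roughly round sets.

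Agard and Gehring \cite{AG} and Taari \cite{Ta} characterized quasiconformal homeomorphisms by bounds on the distortion of angles throughout the domain. Angles between general sets, and their behaviour under quasisymmetric and quasimeromorphic mappings, are studied in \cite{AKT,As}.

\medskip
\noindent\textbf{Covering at critical points}
\smallskip

When $\nabla f(\bar x)$ is not onto, higher-order variations and $p$-regularity yield H\"older estimates for $\dd(x,f^{-1}(y))$. See Frankowska and Quincampoix \cite{FQ}, Izmailov and Solodov \cite{IS}, and the recent paper of Roubal \cite{Ro} with its references. H\"older metric regularity alone does not preserve subtransversality (Example~\ref{ex1}(d)). Our question calls for matching upper and lower estimates, uniform in the base point and in the scale.

\medskip
Our main result, Theorem~\ref{main}, concerns smooth mappings with a nonzero derivative of some order at $\bar x$, with $\dim\Y\geq2$. This includes all analytic mappings that are not locally constant. Such a mapping preserves subtransversality at $\bar x$ if and only if \eqref{bd} holds near $\bar x$ for some $K$. In that case all moduli change by a bounded factor. Theorem B is the sufficiency part for mappings of order one and convex sets. The main tool is the estimate
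\begin{equation}\label{intro}
\dd\big(x,f^{-1}(C)\big)\asymp\min_{1\leq j\leq p}\left(\frac{\dd(f(x),C)}{\|\nabla^jf(x)\|}\right)^{1/j},
\end{equation}
with constants depending only on $K$ and on the order $p$ of $f$ at $\bar x$. For the zero set of a complex polynomial, \eqref{intro} is classical \cite[Lemma 11.1.4]{Ho}. We prove it with no complex structure, no analyticity and no compactness. To our knowledge, both the characterization and \eqref{intro} under \eqref{bd} are new already for real polynomial mappings from $\R^n$ to $\R^k$, $n>k\geq2$.

\subsection{Organization of the paper}

Section 2 contains classical tools, definitions and examples. In Section 3 we prove the covering theorem, the characterization for smooth mappings and its counterpart for homeomorphisms, and then return to strong CHIP and property (G). Section 4 treats error bounds, and Section 5 concludes.

\section{Preliminaries}

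\emph{From now on, unless stated otherwise, $\dim\Y\geq2$, the mapping $f:\X\to\Y$ is continuous, and $\bar y:=f(\bar x)$. Given sets $C_i\subseteq\Y$, we put $A_i:=f^{-1}(C_i)$, $C:=\bigcap_iC_i$ and $A:=\bigcap_iA_i$.}

The first two lemmas are the Lyusternik--Graves theorem and Ekeland's principle (see \cite{Io}).

\begin{lemma}\label{graves}
Let $F$ be a mapping between Banach spaces which is $C^1$ near $h$, and let $0<\sigma<\sur\nabla F(h)$. For every $y$ close enough to $F(h)$, there is $h'$ with $F(h')=y$ and $\|h'-h\|\leq\|y-F(h)\|/\sigma$.
\end{lemma}

\begin{lemma}\label{ekeland}
Let $(Z,\varrho)$ be a nonempty complete metric space and let $\psi:Z\to\R$ be continuous and bounded below. Then some $z\in Z$ satisfies $\psi(z')+\varrho(z',z)>\psi(z)$ for all $z'\neq z$.
\end{lemma}

By a theorem of Go\l\c{a}b, the unit circle of a normed plane has length at most $8$ (see \cite[Chapter 4]{Th}). Applying this to a two-dimensional subspace of $\Y$ gives the next lemma.

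\begin{lemma}\label{golab}
Any two points of $\{y\in\Y:\|y\|=t\}$ are joined in this sphere by a $1$-Lipschitz path defined on $[0,4t]$.
\end{lemma}

\begin{lemma}\label{tangent}
Let $G:\X\to\R^k$ be $C^1$ near $x$, with $G(x)=0$ and $\nabla G(x)$ onto. Then
\[
\lim_{t\downarrow0}t^{-1}\dd\big(x+th,G^{-1}(0)\big)=\dd\big(h,\ker\nabla G(x)\big)\quad\forall h\in\X.
\]
\end{lemma}

\begin{proof}
Let $S$ be a linear right inverse of $\nabla G(x)$ and put $\Psi(u):=u+S(G(u)-\nabla G(x)(u-x))$. Then $\Psi(x)=x$, $\nabla\Psi(x)$ is the identity, and $G(u)=\nabla G(x)(\Psi(u)-x)$. Thus $\Psi$ is a local diffeomorphism, tangent to the identity, which carries $G^{-1}(0)$ onto $x+\ker\nabla G(x)$ near $x$.
\end{proof}

A homeomorphism $F$ between domains of $\R^n$, $n\geq2$, is \emph{quasiconformal} if
\[
\limsup_{r\downarrow0}\frac{\max_{\|u-x\|=r}\|F(u)-F(x)\|}{\min_{\|u-x\|=r}\|F(u)-F(x)\|}
\]
is a bounded function of $x$. The following facts, from \cite[Sections 13, 17 and 34]{Va} and \cite[Theorem 11.14]{He}, are needed only for Theorem~\ref{homeo}.

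\begin{lemma}\label{qc}
Let $F$ be a homeomorphism between domains of $\R^n$, $n\geq2$, which is quasiconformal off one point. Then $F$ and $F^{-1}$ are quasiconformal. Moreover, each point has a neighbourhood on which, for some function $\eta:(0,\infty)\to(0,\infty)$,
\begin{equation}\label{qs}
\|u-x\|\leq t\|v-x\|\ \Longrightarrow\ \|F(u)-F(x)\|\leq\eta(t)\|F(v)-F(x)\|.
\end{equation}
\end{lemma}

\begin{definition}
We say that $f$
\begin{itemize}
\item[(i)] \emph{preserves subtransversality} at $\bar x$ if, for every finite collection of closed sets $C_i$ containing $\bar y$, the sets $A_i$ are subtransversal at $\bar x$ exactly when the sets $C_i$ are subtransversal at $\bar y$;
\item[(ii)] \emph{pulls back subtransversality} at $\bar x$ if $\{A_1,A_2\}$ is subtransversal at $\bar x$ for every pair $\{C_1,C_2\}$ of closed sets that is subtransversal at $\bar y$;
\item[(iii)] has \emph{order} $p\geq1$ at $\bar x$ if it is $C^p$ near $\bar x$, $\nabla^jf(\bar x)=0$ for $1\leq j<p$, and $\nabla^pf(\bar x)\neq0$, and has \emph{finite order} at $\bar x$ if this holds for some $p$;
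\item[(iv)] has \emph{distortion at most} $K\geq1$ on an open set if it is $C^1$ and satisfies \eqref{bd} there, and has \emph{bounded distortion} there if this holds for some $K$.
\end{itemize}
\end{definition}

Let $f$ be $C^p$ near $x$ with $\nabla^pf(x)\neq0$. We put
\[
P_{x,j}(h):=\frac1{j!}\nabla^jf(x)(h,\dots,h),\qquad a_j(x):=\sup_{\|h\|\leq1}\|P_{x,j}(h)\|,\qquad \omega_x(r):=\max_{1\leq j\leq p}a_j(x)r^j.
\]
Note that $a_1(x)=\|\nabla f(x)\|$. By polarization, $a_j(x)$ and $\|\nabla^jf(x)\|$ are comparable, with constants depending only on $j$. In particular $a_p(x)>0$. Hence $\omega_x$ is an increasing homeomorphism of $[0,\infty)$, and
\begin{equation}\label{scale}
\lambda\,\omega_x(r)\leq\omega_x(\lambda r)\leq\lambda^p\omega_x(r)\quad\forall\lambda\geq1,\ r\geq0.
\end{equation}

\begin{example}\label{ex1}
(a) A mapping of order one at $\bar x$ has bounded distortion near $\bar x$ if and only if $\nabla f(\bar x)$ is onto.

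(b) Every holomorphic function from a complex Banach space to $\mathbb C$ satisfies \eqref{bd} with $K=1$, whatever its singularities. So does the quaternion product $\R^4\times\R^4\to\R^4$. The mapping $x\mapsto\|x\|^2x$ of a Hilbert space satisfies \eqref{bd} with $K=3$.

(c) Let $f(x):=(\langle Q_ix,x\rangle)_{i=1}^k$ with symmetric $n\times n$ matrices $Q_i$. Then $\nabla f(x)^*\lambda=2\sum_i\lambda_iQ_ix$. By homogeneity and compactness, $f$ has bounded distortion near $0$ if and only if all the matrices $\sum_i\lambda_iQ_i$, $\lambda\neq0$, have the same kernel.

(d) The homeomorphism $f(s,t):=(s,t^3)$ has a locally H\"older inverse. It pulls the two diagonals of $\R^2$ back to the tangent curves $s=\pm t^3$, which are not subtransversal at $0$.
\end{example}

\section{Subtransversality of Inverse Images and Bounded Distortion}

We start with the covering theorem. Its proof selects a scale at which one Taylor term dominates, as in Pellet's theorem on zeros of polynomials. At that scale, Euler's identity and \eqref{bd} allow us to lift paths around a sphere, in the manner of Hadamard's global inversion theorem. A Graves iteration then fills the ball.

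\begin{theorem}\label{cover}
For every integer $p\geq1$ and every $K\geq1$, there is $\kappa=\kappa(p,K)\geq1$ with the following property. If $f$ has order $p$ at $\bar x$ and distortion at most $K$ near $\bar x$, then there is an open ball $U$ centred at $\bar x$ such that
\begin{equation}\label{incl}
\B\big[f(x),\kappa^{-1}\omega_x(r)\big]\subseteq f(\B[x,r])\subseteq\B\big[f(x),\kappa\,\omega_x(r)\big]\quad\text{whenever }\B[x,r]\subseteq U.
\end{equation}
If instead $f$ is a continuous polynomial of degree $p$ with distortion at most $K$ on $\X$, then \eqref{incl} holds with $U=\X$. In particular, such a polynomial is onto.
\end{theorem}

\begin{proof}
Put
\[
\Lambda:=e^{8K},\qquad M:=16p^2\Lambda^p,\qquad c:=\tfrac12M^{-2p^2}.
\]
Choose $U$ so that $f$ is $C^p$ on $U$, \eqref{bd} holds on $U$, and
\[
a_p(x)\geq\tfrac12a_p(\bar x),\qquad\|\nabla^pf(u)-\nabla^pf(x)\|\leq a_p(x)/M\qquad\forall x,u\in U.
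\]
In the polynomial case $U=\X$ has these properties. For $x,x+h\in U$, Taylor's formula for $t\mapsto f(x+th)$ and for its derivative gives
\begin{align}
\Big\|f(x+h)-f(x)-\sum_{i=1}^pP_{x,i}(h)\Big\|&\leq\frac{a_p(x)}M\|h\|^p,\label{T1}\\
\Big\|\nabla f(x+h)h-\sum_{i=1}^piP_{x,i}(h)\Big\|&\leq\frac{a_p(x)}M\|h\|^p.\label{T2}
\end{align}
By \eqref{T1},
\begin{equation}\label{upper}
\|f(u)-f(x)\|\leq(p+1)\,\omega_x(\|u-x\|)\quad\forall x,u\in U.
\end{equation}
This gives the second inclusion in \eqref{incl} for any $\kappa\geq p+1$.

\medskip
\noindent\textbf{Claim.} \emph{If $r>0$ and $\B[x,r]\subseteq U$, then $f(\B[x,r])$ contains a sphere centred at $f(x)$ whose radius $t$ satisfies}
\begin{equation}\label{sphere}
c\,\omega_x(r)\leq t\leq(p+1)\,\omega_x(r).
\end{equation}

Write $a_i:=a_i(x)$ and $s_k:=M^{-2k}r$ for $k=0,\dots,p$. There are $p+1$ radii and only $p$ indices. Hence some index $j$ attains the maximum in both $\omega_x(s_k)$ and $\omega_x(s_l)$, for some $k<l$. Put $s:=s_k/M$ and $w:=a_js^j$, and note that $s\geq Ms_l$. For $i>j$, the inequality $a_is_k^i\leq a_js_k^j$ gives $a_is^i\leq w(s/s_k)^{i-j}$. For $i<j$, the inequality $a_is_l^i\leq a_js_l^j$ gives $a_is^i\leq w(s_l/s)^{j-i}$. Therefore
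\begin{equation}\label{dom}
a_is^i\leq w/M\quad\forall i\neq j.
\end{equation}
Since $M^{-2p}r\leq s\leq r/M$, we have $\Lambda s<r$ and, by \eqref{scale}, $w=\omega_x(s)\geq2c\,\omega_x(r)>0$.

Define
\[
F(h):=\frac{f(x+sh)-f(x)}w,\qquad Q(h):=\frac{P_{x,j}(h)}{a_j}.
\]
The mapping $F$ has distortion at most $K$ on a neighbourhood of $\Lambda\B_\X$. For $\|h\|\leq\Lambda$, relations \eqref{T1}, \eqref{T2}, \eqref{dom} and $a_ps^p\leq w$ yield
\[
\|F(h)-Q(h)\|\leq\frac{p\Lambda^p}M=\frac1{16p},\qquad\|\nabla F(h)h-jQ(h)\|\leq\frac{p^2\Lambda^p}M=\frac1{16}.
\]
Thus $\|\nabla F(h)h-jF(h)\|\leq1/8$. As $\sup_{\B_\X}\|Q\|=1$, there is $h_0\in\B_\X$ with $t_0:=\|F(h_0)\|\geq1/2$. If $\|h\|\leq\Lambda$ and $\|F(h)\|=t_0$, then
\begin{equation}\label{euler}
K\|h\|\sur\nabla F(h)\geq\|\nabla F(h)h\|\geq t_0-\tfrac18>\tfrac12t_0.
\end{equation}

Let $v\in\Y$ with $\|v\|=t_0$. By Lemma~\ref{golab}, there is a $1$-Lipschitz path $\gamma:[0,4t_0]\to\Y$ from $F(h_0)$ to $v$ with $\|\gamma(\xi)\|=t_0$ for all $\xi$. Put $\mu:=2K/t_0$, so that $e^{4\mu t_0}=\Lambda$. The set
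\[
Z:=\big\{(\xi,h)\in[0,4t_0]\times\X:\ \|h\|\leq e^{\mu\xi},\ F(h)=\gamma(\xi)\big\}
\]
contains $(0,h_0)$ and is complete for the metric $\max\{|e^{\mu\xi}-e^{\mu\xi'}|,\|h-h'\|\}$. Let $(\xi,h)$ be the point given by Lemma~\ref{ekeland} for $\psi(\xi,h):=-e^{\mu\xi}$.

Suppose that $\xi<4t_0$. By \eqref{euler}, we have $h\neq0$ and $\sur\nabla F(h)>1/(\mu\|h\|)$. For $\xi'>\xi$ close to $\xi$, Lemma~\ref{graves} provides $h'$ with $F(h')=\gamma(\xi')$ and
\[
\|h'-h\|\leq\mu\|h\|(\xi'-\xi)\leq e^{\mu\xi'}-e^{\mu\xi}.
\]
Then $(\xi',h')\in Z$, and its distance from $(\xi,h)$ equals $\psi(\xi,h)-\psi(\xi',h')$. This contradicts the choice of $(\xi,h)$. Hence $\xi=4t_0$ and $v\in F(\Lambda\B_\X)$.

It follows that $f(\B[x,r])$ contains the sphere of centre $f(x)$ and radius $t:=t_0w\geq c\,\omega_x(r)$. The upper bound for $t$ comes from \eqref{upper}. This proves the Claim.

\medskip
Now fix $r>0$ and $\B[x,r]\subseteq U$. By the Claim, some $u\in\B[x,r]$ satisfies $\|f(u)-f(x)\|\geq c\,\omega_x(r)$. For $z\in\B[x,r]$, \eqref{upper} then gives
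\[
c\,\omega_x(r)\leq\|f(u)-f(z)\|+\|f(x)-f(z)\|\leq2(p+1)\,\omega_z(2r).
\]
By \eqref{scale}, we obtain
\begin{equation}\label{compare}
\omega_z(r)\geq b\,\omega_x(r)\quad\forall z\in\B[x,r],\qquad\text{where } b:=\frac c{2^{p+1}(p+1)}.
\end{equation}
Put
\[
q:=\Big(1-\frac c{p+1}\Big)^{1/p},\qquad\kappa:=\frac1{b(1-q)^p}\geq p+1,\qquad r_n:=(1-q)q^nr,
\]
so that $\sum_{n\geq0}r_n=r$. Let $\|y-f(x)\|\leq\omega_x(r)/\kappa$. Starting from $x_0:=x$, we construct points with
\begin{equation}\label{iter}
\|x_{n+1}-x_n\|\leq r_n,\qquad\|y-f(x_n)\|\leq q^{np}\omega_x(r)/\kappa.
\end{equation}
Suppose that $x_0,\dots,x_n$ have been found. Then $\B[x_n,r_n]\subseteq\B[x,r]$. Let $D:=\|y-f(x_n)\|$. If $D=0$, take $x_{n+1}:=x_n$. Otherwise define $r'>0$ by $(p+1)\omega_{x_n}(r')=D$. By \eqref{scale} and \eqref{compare},
\[
\omega_{x_n}(r_n)\geq(1-q)^pq^{np}\,b\,\omega_x(r)\geq D,
\]
so $r'\leq r_n$. The Claim, applied to $\B[x_n,r']$, gives $t\in[cD/(p+1),D]$ and $x_{n+1}\in\B[x_n,r']$ such that
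\[
f(x_{n+1})=f(x_n)+\frac tD\big(y-f(x_n)\big).
\]
Then $\|y-f(x_{n+1})\|=D-t\leq q^pD$, as required. By \eqref{iter}, the sequence $(x_n)$ converges to a point of $\B[x,r]\cap f^{-1}(y)$. This proves the first inclusion in \eqref{incl}.
\end{proof}

\begin{corollary}\label{dist}
Let $f$ have order $p$ at $\bar x$ and distortion at most $K$ near $\bar x$. Then there are $\delta,\varepsilon>0$ such that
\begin{equation}\label{formula}
\kappa^{-1}\dd(f(x),E)\leq\omega_x\big(\dd(x,f^{-1}(E))\big)\leq\kappa\,\dd(f(x),E)
\end{equation}
for all $x\in\B(\bar x,\delta)$ and all $E\subseteq\Y$ with $\dd(f(x),E)<\varepsilon$. In the polynomial case of Theorem~\ref{cover}, \eqref{formula} holds for all $x\in\X$ and all nonempty $E$.
\end{corollary}

\begin{proof}
Write $U=\B(\bar x,2\delta)$ and put $\varepsilon:=a_p(\bar x)\delta^p/(2\kappa)$, so that $\omega_x(\delta)\geq\kappa\varepsilon$ on $U$. Let $\rho:=\dd(x,f^{-1}(E))$. For $y\in E$ with $\|y-f(x)\|<\varepsilon$, define $r<\delta$ by $\omega_x(r)=\kappa\|y-f(x)\|$. The first inclusion in \eqref{incl} gives $\rho\leq r$. Taking the infimum over $y$ proves the second inequality.

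If $\rho<r<\delta$, then $\B[x,r]$ meets $f^{-1}(E)$, so $\dd(f(x),E)\leq\kappa\,\omega_x(r)$. Letting $r\downarrow\rho$ proves the first inequality. When $U=\X$, no restriction on the radii is needed.
\end{proof}

The inverse of $\omega_x$ is $t\mapsto\min_j(t/a_j(x))^{1/j}$, where the indices with $a_j(x)=0$ are omitted. Hence \eqref{formula} and \eqref{scale} give \eqref{intro}.

The next lemma finds, in each fibre near $\bar x$, a point at which $\omega_x$ is essentially linear on all relevant scales.

\begin{lemma}\label{good}
Let $f$ have order $p$ at $\bar x$ and distortion at most $K$ near $\bar x$. Let $y\neq\bar y$ be close enough to $\bar y$, and define $R$ by $a_p(\bar x)R^p=\kappa\|y-\bar y\|$. Then there is $x\in f^{-1}(y)\cap\B[\bar x,R]$ such that
\begin{equation}\label{linear}
\frac{\|y-\bar y\|}{2R}\,r\leq a_1(x)\,r\leq\omega_x(r)\leq2^p\kappa^3\,\frac{\|y-\bar y\|}R\,r\quad\forall r\in[0,R].
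\end{equation}
\end{lemma}

\begin{proof}
Since $\omega_{\bar x}(r)=a_p(\bar x)r^p$, Theorem~\ref{cover} provides $x\in f^{-1}(y)\cap\B[\bar x,R]$. By Taylor's formula at $\bar x$,
\[
\nabla f(x)(x-\bar x)-p\,(y-\bar y)=o(R^p)=o(\|y-\bar y\|)\quad\text{as }y\to\bar y.
\]
Thus $a_1(x)R\geq\|y-\bar y\|/2$ for $y$ close to $\bar y$. Next, \eqref{incl} gives
\[
\B[y,\kappa^{-1}\omega_x(R)]\subseteq f(\B[x,R])\subseteq f(\B[\bar x,2R])\subseteq\B\big[\bar y,2^p\kappa^2\|y-\bar y\|\big].
\]
Hence $\omega_x(R)\leq2^p\kappa^3\|y-\bar y\|$. Finally, $\omega_x(r)\leq(r/R)\,\omega_x(R)$ by \eqref{scale}.
\end{proof}

We turn to necessary conditions. The following lemma needs no smoothness. It converts a qualitative property at one point into a uniform estimate around that point.

\begin{lemma}\label{nec}
Suppose that $f$ pulls back subtransversality at $\bar x$. Then there are $H\geq1$ and an open ball $V$ centred at $\bar x$ with the following property. For each $x\in V$ with $f(x)\neq\bar y$, all $u$ close enough to $x$, and all $y\in\Y$,
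\begin{equation}\label{round}
\|y-f(x)\|\leq\|f(u)-f(x)\|\ \Longrightarrow\ \dd(x,f^{-1}(y))\leq H\|u-x\|.
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. Then there are points $x_n\to\bar x$ with $\beta_n:=\|f(x_n)-\bar y\|>0$ such that \eqref{round}, with $x=x_n$ and $H=n$, fails for points $u$ arbitrarily close to $x_n$. Passing to a subsequence, we may assume that $\beta_{n+1}\leq\beta_n/3$. The balls $D_n:=\B(f(x_n),\beta_n/2)$ are then pairwise disjoint and do not contain $\bar y$. Choose $R_n>0$ with $f(\B(x_n,R_n))\subseteq D_n$, and then $u_n$ and $y_n$ with
\begin{equation}\label{bad}
\|y_n-f(x_n)\|\leq\|f(u_n)-f(x_n)\|,\qquad n\|u_n-x_n\|<\min\{R_n,\dd(x_n,f^{-1}(y_n))\}.
\end{equation}
The points $y_n$ and $f(u_n)$ lie in $D_n$, and both differ from $f(x_n)$. Consider the compact sets
\begin{equation}\label{test}
C_1:=\{\bar y\}\cup\{y_n,f(x_n):n\geq1\},\qquad C_2:=\{\bar y\}\cup\{y_n,f(u_n):n\geq1\}.
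\end{equation}
Their intersection is $C=\{\bar y\}\cup\{y_n:n\geq1\}$.

The point $y_n$ is a nearest point of $C_2$ to $f(x_n)$. Hence $\dd(z,C)=\dd(z,C_2)$ for every $z\in C_1$. For $y\in\Y$ and $z\in C_1$, it follows that
\[
\dd(y,C)\leq\|y-z\|+\dd(z,C_2)\leq2\|y-z\|+\dd(y,C_2).
\]
So $\dd(y,C)\leq2\dd(y,C_1)+\dd(y,C_2)$, and $\{C_1,C_2\}$ is subtransversal at $\bar y$.

On the other hand, $x_n\in A_1$, $u_n\in A_2$ and $A\cap\B(x_n,R_n)\subseteq f^{-1}(y_n)$. By \eqref{bad},
\[
\dd(x_n,A)>n\|u_n-x_n\|\geq n\max\{\dd(x_n,A_1),\dd(x_n,A_2)\}.
\]
Thus $\{A_1,A_2\}$ is not subtransversal at $\bar x$, a contradiction.
\end{proof}

We can now answer the question raised in the Introduction.

\begin{theorem}\label{main}
Let $f$ have finite order at $\bar x$. Then the following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $f$ preserves subtransversality at $\bar x$;
\item[\rm(ii)] $f$ pulls back subtransversality at $\bar x$;
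\item[\rm(iii)] there is $K\geq1$ such that $\|\nabla f(x)\|\leq K\sur\nabla f(x)$ for all $x$ close to $\bar x$;
\item[\rm(iv)] there are $L\geq1$ and a neighbourhood $V$ of $\bar x$ such that, for every $x\in V$ and every finite collection of closed sets $C_i$ containing $f(x)$,
\begin{equation}\label{moduli}
L^{-1}\tau(C_1,\dots,C_m;f(x))\leq\tau(A_1,\dots,A_m;x)\leq L\,\tau(C_1,\dots,C_m;f(x));
\end{equation}
\item[\rm(v)] statement {\rm(iv)} holds for pairs of closed convex sets.
\end{itemize}
The constant $L$ can be chosen to depend only on $K$ and on the order of $f$ at $\bar x$. The implications {\rm(ii)$\Rightarrow$(iii)} and {\rm(v)$\Rightarrow$(iii)} hold for every $f$ that is $C^1$ near $\bar x$.
\end{theorem}

\begin{proof}
The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) and (iv)$\Rightarrow$(v) are clear.

\medskip
(ii)$\Rightarrow$(iii): Take $H$ and $V$ from Lemma~\ref{nec}, with $f$ of class $C^1$ on $V$. Let $x\in V$ with $f(x)\neq\bar y$, and put $T:=\nabla f(x)$. Fix unit vectors $h\in\X$, $v\in\Y$ and $y^*\in\Y^*$. For small $t>0$, \eqref{round} gives $z_t$ with
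\[
f(z_t)-f(x)=\|f(x+th)-f(x)\|\,v,\qquad\|z_t-x\|\leq Ht+t^2.
\]
Applying $y^*$, dividing by $t$ and letting $t\downarrow0$, we get $\|Th\|\langle y^*,v\rangle\leq H\|T^*y^*\|$. Hence $\|T\|\leq H\sur T$.

If $x\in V$ and $f(x)=\bar y$, then either $\nabla f(x)=0$ or $x$ is a limit of points where $f\neq\bar y$. By continuity, (iii) holds on $V$ with $K=H$.

\medskip
(iii)$\Rightarrow$(iv): Let $p$ be the order of $f$ at $\bar x$. At every nearby point, $f$ has order at most $p$. It therefore suffices to prove \eqref{moduli} at $x=\bar x$, with a constant depending only on $p$ and $K$. All the sets $C_i$ and $C$ contain $\bar y$, so \eqref{formula} applies to them for $x$ close to $\bar x$. Put $\Delta(x):=\max_i\dd(x,A_i)$.

Let $\tau>\tau(C_1,\dots,C_m;\bar y)$. For $x$ close to $\bar x$, \eqref{formula} and \eqref{scale} give
\[
\omega_x(\dd(x,A))\leq\kappa\,\dd(f(x),C)\leq\kappa\tau\max_i\dd(f(x),C_i)\leq\kappa^2\tau\,\omega_x(\Delta(x))\leq\omega_x(\kappa^2\tau\Delta(x)).
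\]
Thus $\dd(x,A)\leq\kappa^2\tau\Delta(x)$.

Conversely, let $\tau>\tau(A_1,\dots,A_m;\bar x)$. For $y\neq\bar y$ close to $\bar y$, take $x$ and $R$ from Lemma~\ref{good}. Then $x$ is close to $\bar x$ and $\dd(x,A)\leq R$. By \eqref{formula} and \eqref{linear},
\begin{align*}
\dd(y,C)&\leq\kappa\,\omega_x(\dd(x,A))\leq2^{p+1}\kappa^4a_1(x)\,\dd(x,A)\leq2^{p+1}\kappa^4\tau\,a_1(x)\Delta(x)\\
&\leq2^{p+1}\kappa^4\tau\,\omega_x(\Delta(x))\leq2^{p+1}\kappa^5\tau\max_i\dd(y,C_i).
\end{align*}
Hence \eqref{moduli} holds at $\bar x$ with the constant $2^{p+1}\kappa^5$.

\medskip
(v)$\Rightarrow$(iii): We may assume that $V$ is open and that $f$ is $C^1$ on $V$. We prove \eqref{bd} on $V$ with $K:=200L$.

First let $T:=\nabla f(x)$ have rank at least two, and suppose that $\sur T<\|T\|/K$. Choose unit functionals $z^*,y^*\in\Y^*$ such that $u^*:=T^*z^*$ and $v^*:=T^*y^*$ satisfy
\[
\|u^*\|>\|T\|/2,\qquad\|v^*\|<\|T\|/K.
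\]
The subspace $(T^*)^{-1}(\R u^*)$ is proper. After a small perturbation of $y^*$, we may therefore assume that $u^*$ and $v^*$ are linearly independent. Put
\[
C_1:=f(x)+\ker z^*,\qquad C_2:=f(x)+\ker(z^*+y^*).
\]
If $\|\alpha z^*+\beta y^*\|\leq1$, then $|\beta|\leq1+|\alpha|$ and, after applying $T^*$, $|\alpha|/2\leq1+|\beta|/4$. Hence $|\alpha|\leq5$ and $|\beta|\leq6$. By the Hahn--Banach theorem, for every $y\in\Y$,
\begin{align*}
\dd(f(x)+y,C)&\leq5|\langle z^*,y\rangle|+6|\langle y^*,y\rangle|\leq11|\langle z^*,y\rangle|+6|\langle z^*+y^*,y\rangle|\\
&\leq23\max_{i=1,2}\dd(f(x)+y,C_i).
\end{align*}
By (v), $\tau(A_1,A_2;x)\leq23L$. Riesz's lemma gives a unit vector $h\in\ker u^*$ with $\dd(h,\ker u^*\cap\ker v^*)\geq1/2$. Applying Lemma~\ref{tangent} to $A_1$, $A_2$ and $A$, we obtain
\[
\frac12\leq23L\,\dd\big(h,\ker(u^*+v^*)\big)=23L\,\frac{|\langle v^*,h\rangle|}{\|u^*+v^*\|}\leq23L\cdot\frac4K<\frac12,
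\]
which is absurd.

Thus \eqref{bd} holds at all points of rank at least two, and at their limits in $V$. It also holds at points of rank zero. We show that there is no other point $x\in V$. Near such a point, $\nabla f$ would have rank one. Choose $z^*$ with $\nabla f(x)^*z^*\neq0$ and put $\phi:=\langle z^*,f(\cdot)-f(x)\rangle$. Then $\ker\nabla\phi=\ker\nabla f$ near $x$. In a $C^1$ chart in which $\phi$ is linear, $f$ is therefore constant on the level sets of $\phi$. So $f=\gamma\circ\phi$ near $x$, for a $C^1$ curve $\gamma$ with $w:=\gamma'(0)\neq0$.

Take $v\in\Y\setminus\R w$ and $t>0$, and let $C_1:=f(x)+\R v$ and $C_2:=f(x)+\R(v+tw)$. Neither line is tangent to $\gamma$ at $0$. Hence both $A_1$ and $A_2$ coincide with $\phi^{-1}(0)$ near $x$, and $\tau(A_1,A_2;x)=1$. However, $\tau(C_1,C_2;f(x))\geq\|v\|/(t\|w\|)$. For small $t$ this contradicts \eqref{moduli}.
\end{proof}

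\begin{remark}
(a) The dependence of $L$ on the order cannot be removed. The mapping $z\mapsto z^p$ of $\mathbb C$ pulls the two coordinate axes back to systems of rays at angle $\pi/(2p)$. Their modulus at $0$ is at least $2p/\pi$.

(b) The assumption $\dim\Y\geq2$ is needed. For $\Y=\R$, inequality \eqref{bd} always holds. Take $f(s,t):=s^2+t^4$, $\bar x:=0$, $t_n:=4^{-n}$ and
\[
x_n:=(0,t_n),\qquad u_n:=(t_n^{5/2},t_n),\qquad y_n:=t_n^4-t_n^5.
\]
The sets \eqref{test} are subtransversal, as in the proof of Lemma~\ref{nec}. On $\B(x_n,t_n^2/8)$ we have $y_n<f<\frac32t_n^4$, so $\dd(x_n,A)\geq t_n^2/8$. Since $x_n\in A_1$ and $\dd(x_n,A_2)\leq t_n^{5/2}$, the pair $\{A_1,A_2\}$ is not subtransversal at $0$.
\end{remark}

For changes of coordinates in $\R^n$, Lemma~\ref{nec} gives a complete answer without smoothness. Sufficiency below is a routine use of quasisymmetry, in the spirit of \cite{AG,AKT}. The new point is that a condition at one point, with no control of constants, forces quasiconformality on a whole neighbourhood.

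\begin{theorem}\label{homeo}
Let $f$ be a homeomorphism of $\R^n$, $n\geq2$. Then the following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $f$ preserves subtransversality at $\bar x$;
\item[\rm(ii)] $f$ pulls back subtransversality at $\bar x$;
\item[\rm(iii)] $f$ is quasiconformal on a neighbourhood of $\bar x$.
\end{itemize}
\end{theorem}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is clear.

(ii)$\Rightarrow$(iii): Take $H$ and $V$ from Lemma~\ref{nec}, and let $x\in V\setminus\{\bar x\}$. Let $y$ and $y'$ lie on the same sufficiently small sphere centred at $f(x)$. Then \eqref{round} with $u=f^{-1}(y')$ gives $\|f^{-1}(y)-x\|\leq H\|f^{-1}(y')-x\|$. So $f^{-1}$ is quasiconformal on $f(V)\setminus\{\bar y\}$, and Lemma~\ref{qc} yields (iii).

(iii)$\Rightarrow$(i): By Lemma~\ref{qc}, $f^{-1}$ satisfies \eqref{qs} near $\bar y$. Let the sets $C_i$ be subtransversal at $\bar y$ with constant $\tau$, and let $x$ be close to $\bar x$. Choose an index $i$ with $\dd(f(x),C)\leq\tau\,\dd(f(x),C_i)$, a point $z\in C$ nearest to $f(x)$, and a point $a\in A_i$ nearest to $x$. Then $z$ and $f(a)$ are close to $\bar y$, and $\|z-f(x)\|\leq\tau\|f(a)-f(x)\|$. Hence
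\[
\dd(x,A)\leq\|f^{-1}(z)-x\|\leq\eta(\tau)\|a-x\|=\eta(\tau)\,\dd(x,A_i).
\]
Exchanging $f$ and $f^{-1}$ gives the converse implication.
\end{proof}

Theorem~\ref{main} and Theorem A give a dual criterion for convex-composite sets at critical points, in arbitrary Banach spaces.

\begin{corollary}\label{chip}
Let $f$ have finite order at $\bar x$ and bounded distortion near $\bar x$. Let $C_1,\dots,C_m$ be closed convex sets containing $\bar y$. Then $\{A_1,\dots,A_m\}$ is subtransversal at $\bar x$ if and only if there is $\tau>0$ such that, at every $y\in C$ close to $\bar y$, the sets $C_i$ have the strong CHIP and the cones $N(C_i,y)$ have property (G) with constant $\tau$.
\end{corollary}

In the setting of Theorem B, these dual conditions may equally be imposed on the sets $A_i$ \cite[Theorem 3.4]{WTY}. At a critical point this is no longer so, for either normal cone.

\begin{example}
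Let $f(z):=z^2$ on $\mathbb C=\R^2$ and $\bar x:=0$.

(a) Take $C_1:=\R$ and $C_2:=\mathrm i\R$. Then $A_1$ is the union of the axes and $A_2$ is the union of the diagonals. These sets are subtransversal at $0$. The strong Fr\'echet CHIP fails, because $\hat N(A_1,0)=\hat N(A_2,0)=\{0\}$ and $\hat N(A,0)=\R^2$.

(b) Take $C_1:=\{w:\operatorname{Im}w\leq0\}$ and $C_2:=\{w:|w-\mathrm i|\leq1\}$. Then
\[
A_1=\{(s,t):st\leq0\},\qquad A_2=\{(s,t):(s^2+t^2)^2\leq4st\},\qquad A=\{0\}.
\]
Both $N(A_1,0)$ and $N(A_2,0)$ contain the two axes. So the strong limiting CHIP and property (G) hold at the only point of $A$. But $\{C_1,C_2\}$ is not subtransversal at $0$, and by Theorem~\ref{main} neither is $\{A_1,A_2\}$.
\end{example}

\section{Applications to Error Bounds of Degenerate Inequality Systems}

Let $g_1,\dots,g_m:\Y\to\R$ be continuous convex functions, and put $C_i:=\{y:g_i(y)\leq0\}$. We compare the convex system
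\begin{equation}\label{cvx}
g_1(y)\leq0,\ \dots,\ g_m(y)\leq0,
\end{equation}
whose solution set is $C$, with the convex-composite system $g_i(f(x))\leq0$, $i=1,\dots,m$, whose solution set is $A$. Their residuals are
\[
g(y):=\sum_{i=1}^m\max\{g_i(y),0\},\qquad\varphi(x):=g(f(x)).
\]
System \eqref{cvx} has a \emph{local error bound} at $\bar y\in C$ if $\dd(y,C)\leq\eta\,g(y)$ for some $\eta>0$ and all $y$ close to $\bar y$. It has a \emph{global error bound} if this holds for all $y\in\Y$.

For surjective $\nabla f(\bar x)$, local error bounds for the two systems are equivalent \cite[Theorem 4.3]{WTY}. That is the case $p=1$ of the next theorem.

\begin{theorem}\label{eb}
Let $f$ have order $p$ at $\bar x\in A$ and bounded distortion near $\bar x$. Then the following statements are equivalent:
\begin{itemize}
\item[\rm(i)] system \eqref{cvx} has a local error bound at $\bar y$;
\item[\rm(ii)] there is $\eta>0$ such that $a_j(x)\,\dd(x,A)^j\leq\eta\,\varphi(x)$ for $j=1,\dots,p$ and all $x$ close to $\bar x$;
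\item[\rm(iii)] there is $\eta>0$ such that $\|\nabla f(x)\|\,\dd(x,A)\leq\eta\,\varphi(x)$ for all $x$ close to $\bar x$.
\end{itemize}
In this case there is $\eta'>0$ such that
\begin{equation}\label{holder}
\dd(x,A)\leq\eta'\varphi(x)^{1/p}
\end{equation}
for all $x$ close to $\bar x$. If $\bar x$ is a boundary point of $A$, then $1/p$ cannot be replaced by a larger exponent.
\end{theorem}

\begin{proof}
Corollary~\ref{dist} gives $\omega_x(\dd(x,A))\leq\kappa\,\dd(f(x),C)$ near $\bar x$, so (i) implies (ii). Taking $j=1$ in (ii) gives (iii), and taking $j=p$ gives \eqref{holder}.

Suppose that (iii) holds. For $y\neq\bar y$ close to $\bar y$, take $x$ and $R$ from Lemma~\ref{good}. Since $\dd(x,A)\leq R$, relations \eqref{formula} and \eqref{linear} yield
\[
\dd(y,C)\leq\kappa\,\omega_x(\dd(x,A))\leq2^{p+1}\kappa^4\|\nabla f(x)\|\,\dd(x,A)\leq2^{p+1}\kappa^4\eta\,g(y).
\]
This is (i).

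Finally, let $\bar x$ be a boundary point of $A$. Then $\bar y$ is a boundary point of $C$. For small $t>0$, choose $y_0\in\B(\bar y,t)\setminus C$. Take a unit functional $y^*$ with $\sup_Cy^*\leq\langle y^*,y_0\rangle$, and a unit vector $v$ with $\langle y^*,v\rangle\geq1/2$. The point $y:=y_0+tv$ satisfies $\|y-\bar y\|\leq2t$ and $\dd(y,C)\geq t/2$. With $x$ and $R$ from Lemma~\ref{good},
\[
\tfrac14\|y-\bar y\|\leq\dd(y,C)\leq\kappa\,\omega_x(\dd(x,A))\leq2^p\kappa^4\,\frac{\|y-\bar y\|}R\,\dd(x,A).
\]
So $\dd(x,A)\geq2^{-p-2}\kappa^{-4}R$, which is a fixed positive multiple of $\|y-\bar y\|^{1/p}$. Since $g$ is Lipschitz near $\bar y$ and $g(\bar y)=0$, we have $\varphi(x)=g(y)=O(\|y-\bar y\|)$. Letting $t\downarrow0$ excludes every exponent larger than $1/p$.
\end{proof}

\begin{corollary}
Let $f$ be a continuous polynomial of degree $p\geq1$ with distortion at most $K$ on $\X$. Suppose that $C\neq\emptyset$ and that \eqref{cvx} has a global error bound with constant $\eta$. Then $A\neq\emptyset$, and \eqref{holder} holds for all $x\in\X$ with $\eta'=(\kappa\eta/a_p(0))^{1/p}$.
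\end{corollary}

\begin{proof}
The mapping $f$ is onto by Theorem~\ref{cover}, and the function $a_p$ is constant. By Corollary~\ref{dist}, $a_p(0)\,\dd(x,A)^p\leq\kappa\,\dd(f(x),C)\leq\kappa\eta\,\varphi(x)$ for all $x\in\X$.
\end{proof}

\section{Conclusions}

For mappings of finite order with a target of dimension at least two, the transfer of subtransversality is decided by the condition number of the derivative near the reference point. Surjectivity of the derivative is the first-order case of this condition. The same condition yields a two-sided formula for distances to inverse images, with constants independent of the spaces, and hence the exact exponent in error bounds for convex-composite systems. For homeomorphisms of Euclidean spaces, its place is taken by quasiconformality.

Two cases are not settled here. For general smooth mappings all of whose derivatives vanish at $\bar x$, we have proved only that bounded distortion is necessary. For convex test sets, our necessity proof uses the uniform estimate \eqref{moduli}; we do not claim that qualitative preservation for convex sets at one point forces bounded distortion.

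\end{document}
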